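\documentclass[11pt,reqno]{article}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assump}{Assumption}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\renewcommand{\P}{\mathbb P}
\newcommand{\Q}{\mathbb Q}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\T}{\mathcal T}
\newcommand{\cC}{\mathcal C}
\newcommand{\eps}{\varepsilon}

\title{Epstein-Zin Portfolios on an Independent Random Horizon:\\ Almost Anything Goes without a Bequest Motive}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks which portfolios a random horizon can make optimal for Epstein-Zin investors whose risk aversion and elasticity of intertemporal substitution both exceed one. The market is Brownian and possibly incomplete, with bounded interest rate and market price of risk. The horizon has a prescribed continuous positive density on an interval $[T_0,T_1]\subset(0,\infty)$ and is at all times conditionally independent of future prices. Only the timing of news about it is free. Consider finitely many investors, no two of whom share both risk aversion and elasticity. We prove that the following holds if and only if none has a bequest motive: for any assigned portfolios and any $\eps>0$, one common horizon makes them all exactly optimal from $T_0$ until $\eps$ before the exit, with probability at least $1-\eps$. Large positions require high consumption rates, and the statement fails for time-separable power utility with risk aversion above one. With bequest motives and constant investment opportunities, all small enough departures from Merton's portfolios are attainable up to any fixed date before $T_0$, unless some investor is indifferent to the horizon.
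\end{abstract}

\section{Introduction}

An investor rarely knows when she will leave the market. Since Yaari \cite{Yaari}, this uncertainty has been described by the law of an exit time $\tau$. If $\tau$ is independent of the market, the classical conclusion is that it changes consumption but not the portfolio. Merton \cite{Merton}, Richard \cite{Richard}, and Blanchet-Scalliet et al.\ \cite{BEJM} obtain this for power utility and deterministic investment opportunities, and \cite{AH21} obtains it for the recursive utility of \cite{EZ,DE}. In these models the market has no influence on what the investor learns about $\tau$.

Horizons that depend on prices behave differently, as Kraft and Steffensen \cite{KS} show for power utility. Aurand and Huang \cite{AH}, building on Xing \cite{Xing}, treat Epstein-Zin investors with risk aversion $\gamma>1$ and elasticity of intertemporal substitution (EIS) $\psi>1$. They express the optimal strategies through a backward stochastic differential equation (BSDE). In two numerical examples they find that the portfolio can move far from Merton's, that it can become short, and that it responds to $\psi$. Recent work on Epstein-Zin investors in incomplete markets, such as \cite{BL,Tai}, takes the horizon to be infinite. It has remained unclear how far a random horizon can move the portfolio, which comparative statics survive, and whether the horizon has to be correlated with prices.

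In this paper, we approach these questions as an inverse problem. We fix the market, the law of $\tau$, and finitely many investors with distinct pairs $(\gamma,\psi)\in(1,\infty)^2$. We require $\tau$ to be conditionally independent of future prices at every date, so that no trade is ever a bet on $\tau$. The joint law of the horizon and the market is then completely specified. The market may still affect {\it when} the investors learn the exit date.

Our main finding is that this freedom is enough to produce arbitrary portfolios. Let the interest rate and the market price of risk be bounded, and let $\tau$ have a continuous positive density on $[T_0,T_1]$, with $T_0>0$. Assign any portfolio process to each investor. If there are no bequest motives, a single horizon makes all the assigned portfolios optimal from $T_0$ until shortly before the exit, outside an event of arbitrarily small probability. If one investor has a bequest motive, some assignments are impossible; see Theorem~\ref{thm:main}. Without bequests, therefore, the joint law of the horizon and the market does not even determine the sign of a position. Nor does it imply any ordering of portfolios by risk aversion or by EIS.

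The result has limits, which we also prove. Large positions must be accompanied by high consumption rates, and the interval cannot start before $T_0$ (Proposition~\ref{prop:bound}). Time-separable power investors with $\gamma>1$ cannot be steered in this way (Remark~\ref{rem:CRRA}). On the other hand, under constant investment opportunities, a local version holds for every bequest motive that does not leave the investor indifferent to the horizon (Theorem~\ref{thm:local}).

Two examples complete the picture. Section~\ref{sec:Yaari} finds the range of strategies that the timing of news can produce before $T_0$, for one investor without bequest and with constant investment opportunities. The range can be wide at ordinary consumption rates. Section~\ref{sec:default} returns to the default model of \cite{AH}, whose structure does give comparative statics. There, default moves consumption and investment in opposite directions, and a higher EIS lowers investment near the barrier. Both conclusions differ from the numerical findings reported in \cite{AH}.

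Our analysis runs the BSDE forward in time. Prescribing the portfolios prescribes part of the noise in one equation per investor. These forward equations are unstable, and all of them must meet their terminal conditions at one time $\tau$ with a given law. We first show that the timing of news alone can move the investors' continuation values through an open set, with the law of $\tau$ held fixed (Lemma~\ref{lem:timing}). Without bequests, the size of this set does not shrink as the remaining horizon gets short. We then cut $[T_0,T_1]$ into $N$ cells. An exit in the next cell typically has probability of order $1/N$, but its weight in the continuation value is of a larger order. Adjusting the news on these exit branches thus gives a control strong enough to stabilize all the equations at once.

That the timing of information affects utility is an old idea; see Spence and Zeckhauser \cite{SZ}, Kreps and Porteus \cite{KP}, and, for its size under Epstein-Zin preferences, \cite{EFS}. Our theorem is in the spirit of the Sonnenschein-Mantel-Debreu theorem \cite{Debreu} and of Constantinides and Duffie \cite{CD}, who support given prices by designing income risk. The inverse portfolio problems of \cite{HH,CHO} look for preferences, whereas we fix them. The absence of a bequest leads to a singular terminal condition at a random time, as in \cite{Popier,SPS}.

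Section~\ref{sec:model} introduces the model and its optimal strategies. Section~\ref{sec:inverse} states the results on the inverse problem, and Section~\ref{sec:examples} presents the examples. The proofs are in the appendices.

\section{Epstein-Zin Preferences and News about the Horizon}\label{sec:model}

\subsection{The Setup}

Let $W$ be a $d$-dimensional Brownian motion and $\hat W$ an independent one-dimensional Brownian motion. Investors observe the augmented filtration $\mathbb F=(\F_t)_{t\ge0}$ of $(W,\hat W)$. The market is driven by $W$ alone. It has interest rate $r$, bank account $S^0$, and market price of risk $\lambda$. Let $\Pi_t$ be the orthogonal projection of $\R^d$ onto the span of the volatility vectors of the risky assets. The following is in force throughout.

\begin{assump}\label{A1}
The processes $r,\lambda,\Pi$ are progressively measurable for the filtration of $W$. Both $r$ and $\lambda$ are bounded, $\Pi_t\lambda_t=\lambda_t$, and $\Pi_t\ne0$.
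\end{assump}

Normalizing the first nonzero column of $\Pi_t$ gives a unit vector $\mathbf n_t$ in its range.

A {\it horizon} is a bounded $\mathbb F$-stopping time $\tau>0$. We call it
\begin{itemize}
\item {\it announced} if $\tau-\ell$ is a stopping time for some constant $\ell>0$;
\item {\it extraneous} if, for every $t\ge0$, $\tau$ and the whole path of $W$ are conditionally independent given $\F_t$.
\end{itemize}
Let $\T(\mu)$ be the set of announced extraneous horizons with law $\mu$.

\begin{remark}
Taking $t=0$ shows that an extraneous horizon is independent of the market. Independence alone is weaker. For example, a function of $\operatorname{sgn}(\hat W_1)\operatorname{sgn}(W^1_2-W^1_1)$ is independent of $W$, but after time $1$ it is a bet on $W$. Our definition excludes this.
\end{remark}

A {\it portfolio} is a progressively measurable process $\pi$ with $\Pi\pi=\pi$. It records the volatility of wealth: holding a fraction $w$ of wealth in a stock with volatility vector $\sigma_S$ means $\pi=w\sigma_S$. A {\it strategy} consists of a portfolio and a progressively measurable consumption ratio $\tilde c\ge0$, with $|\pi|^2+\tilde c$ locally integrable on $[0,\tau)$. Wealth and consumption are given by
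\[
dX_t=X_t\big[(r_t+\pi_t\cdot\lambda_t-\tilde c_t)dt+\pi_t\cdot dW_t\big],\qquad X_0=x>0,\qquad c=\tilde cX .
\]
With $H:=\mathcal E(-\int\lambda\cdot dW)/S^0$, the process $HX+\int Hc\,dt$ is a nonnegative local martingale on $[0,\tau)$. Hence $X_\tau:=X_{\tau-}$ exists and $\E\int_0^\tau Hc\,dt\le x$.

An investor has parameters $\gamma>1$, $\psi>1$, a discount rate $\delta>0$, and a {\it bequest motive} $b\ge0$. Set
\[
\kappa:=\frac{\gamma-1}{\psi-1}>0,\qquad \theta:=\frac{1-\gamma}{1-1/\psi}=-\psi\kappa .
\]
Her utility of bequest is $\delta^\theta b^{-\kappa}X_\tau^{1-\gamma}/(1-\gamma)$. As we will see, $b$ is the ratio of wealth to consumption at which she chooses to exit. The model of \cite{AH,Xing} has $b=\delta^{-\psi}$, and $b=0$ means no bequest motive.

As in \cite{AH,Xing}, we write the Epstein-Zin utility process $V$ in terms of $Y_t=(1-\gamma)e^{-\delta\theta t}V_t$. The recursion becomes
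\begin{equation}\label{Y}
Y_t=\E\Big[\xi-\int_{t\wedge\tau}^\tau F(s,c_s,Y_s)ds\,\Big|\,\F_t\Big],\qquad F(t,c,y):=\delta|\theta|e^{-\delta t}c^{1-\frac1\psi}y^{1-\frac1\theta},
\end{equation}
where $\xi:=\delta^\theta e^{-\delta\theta\tau}b^{-\kappa}X_\tau^{1-\gamma}\in(0,\infty]$. H\"older's inequality gives $\E\int_0^\tau c^{1-1/\psi}dt<\infty$. By \cite[Proposition 2.2]{Xing}, equation \eqref{Y} with $\xi\wedge m$ in place of $\xi$ then has a unique bounded nonnegative solution $Y^m$, which increases with $m$. The utility of the strategy is
\[
V_0:=\frac1{1-\gamma}\lim_{m\to\infty}Y^m_0\in[-\infty,0].
\]
If $\xi$ is integrable, this is the utility used in \cite{AH,Xing}. Otherwise it is the usual extension by truncation \cite{Popier}. The investor maximizes $V_0$ over all strategies.

\subsection{The Optimal Strategies}

Define
\begin{align*}
\rho_t&:=\delta\psi-(\psi-1)\Big(r_t+\frac{|\lambda_t|^2}{2\gamma}\Big),\\
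h(t,z)&:=\kappa\rho_t-\frac{\gamma-1}{\gamma}\lambda_t\cdot z+\frac12|z|^2-\frac{\gamma-1}{2\gamma}|\Pi_tz|^2,
\end{align*}
and consider the equation
\begin{equation}\label{BSDE}
dD_t=\Big(\kappa e^{D_t/\kappa}-h(t,Z_t)-\frac12\hat Z_t^2\Big)dt+Z_t\cdot dW_t+\hat Z_td\hat W_t .
\end{equation}
Up to a constant shift of $D$, this is the equation derived in \cite[Section 3.2]{AH}. The next result adapts the verification theorems of \cite{AH,Xing} to our setting.

\begin{proposition}\label{prop:ver}
Let $\tau$ be a horizon.
\begin{itemize}
\item[(i)] For $b>0$, equation \eqref{BSDE} has a unique bounded solution $D^{\tau,b}$ with $D^{\tau,b}_\tau=-\kappa\log b$. If $\tau$ is announced, then $D^{\tau,0}:=\lim_{b\downarrow0}D^{\tau,b}$ is a bounded solution on $[0,\tau-s]$ for every small $s>0$.
\item[(ii)] Suppose that $b>0$ or that $\tau$ is announced, and write $D=D^{\tau,b}$. The optimal utility is $\delta^\theta e^{D_0}x^{1-\gamma}/(1-\gamma)$, and the unique optimal strategy is
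\begin{equation}\label{opt}
\pi^*_t=\frac{\lambda_t+\Pi_tZ_t}{\gamma},\qquad \tilde c^*_t=e^{D_t/\kappa}.
\end{equation}
\end{itemize}
\end{proposition}

Appendix~\ref{app:A} contains the proof. We say that {\it investment opportunities are constant} if $r$ and $|\lambda|$ are constant. In this case $\rho$ is constant, and a deterministic horizon gives $Z=0$ and Merton's portfolio $\lambda/\gamma$.

\section{The Inverse Problem}\label{sec:inverse}

Consider $n\ge1$ investors who face the same horizon. Investor $i$ has parameters $(\gamma_i,\psi_i,\delta_i,b_i)$, and her optimal portfolio is denoted by $\pi^{*,i}$. A {\it target} is an $n$-tuple $(\pi^1,\dots,\pi^n)$ of portfolios with $\int_0^t|\pi^i_s|^2ds<\infty$ a.s.\ for all $i$ and $t$.

\subsection{Investors without Bequest}

\begin{assump}\label{A2}
The law $\mu$ is concentrated on $[T_0,T_1]$, where $0<T_0<T_1<\infty$, and has a continuous and strictly positive density on this interval.
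\end{assump}

The following is the main result of the paper.

\begin{theorem}\label{thm:main}
Suppose Assumptions \ref{A1} and \ref{A2} hold and the pairs $(\gamma_i,\psi_i)\in(1,\infty)^2$ are distinct. The following are equivalent.
\begin{itemize}
\item[(i)] $b_1=\dots=b_n=0$.
\item[(ii)] For every target and every $\eps>0$, there exists $\tau\in\T(\mu)$ such that
\begin{equation}\label{match}
\P\big(\pi^{*,i}_t=\pi^i_t\ \text{for all $i$ and a.e.\ }t\in[T_0,\tau-\eps]\big)\ge1-\eps .
\end{equation}
\end{itemize}
Moreover, for a given target and a given $\eps$, such a horizon exists whenever $\max_ib_i$ is small enough.
\end{theorem}

We prove this in Appendix~\ref{app:main}. Note that \eqref{match} is an equality of portfolios, and that the targets need not be bounded, Markovian, or related to each other. In a Black-Scholes market with a positive risk premium, for example, one horizon can lead the most risk averse investor to borrow and buy the stock, the least risk averse one to short it, and all others to stay out.

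The next result gives a restriction that no horizon can remove. It does not require $\tau$ to be extraneous.

\begin{proposition}\label{prop:bound}
Fix one investor and $0<T_0<T_1$. There is a constant $K$ such that, for every horizon $\tau\in[T_0,T_1]$ (announced if $b=0$) and every stopping time $\sigma\le\tau$,
\begin{equation}\label{bound}
\E\int_0^\sigma|\pi^*_t|^2dt\le K\Big(1+\E\int_0^\sigma\tilde c^*_tdt\Big).
\end{equation}
In addition, $\tilde c^*_t\le K/(T_0-t)$ for $t<T_0$, and $\tilde c^*\le K/b$ if $b>0$.
\end{proposition}

See Appendix~\ref{app:bound} for the proof.

\begin{remark}
By Proposition~\ref{prop:bound}, the date $T_0$ in \eqref{match} cannot be replaced by any fixed earlier one. The proposition also shows that extreme targets require high consumption ratios. In our construction, these ratios tend to infinity as $\eps\downarrow0$. The reason is that an investor without bequest gives great weight to the scenario in which the exit is near. Her portfolio then mainly hedges the market's influence on how early she would learn the exact date.
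\end{remark}

\begin{remark}\label{rem:CRRA}
Statement (ii) is false for an investor who maximizes $\E\int_0^\tau e^{-\delta t}c_t^{1-\gamma}/(1-\gamma)\,dt$ with $\gamma>1$. Constant consumption from the bank account bounds her optimal utility from below, uniformly in $\tau\le T_1$. Fix $T_0<s<s'<T_1$, and suppose that $\tau>s'$ and $\pi=R\mathbf n$ on $[T_0,s]$ on an event $B$ whose probability is bounded away from zero. On $B$,
\[
H_sX_s\le H_{T_0}X_{T_0}\,\mathcal E\Big(\int_{T_0}^\cdot(R\mathbf n-\lambda)\cdot dW\Big)_s .
\]
The last factor tends to $0$ in probability as $R\to\infty$. The budget constraints at times $0$ and $s$, with Markov's inequality, show that $\mathbf 1_B\int_s^{s'}c\,dt\to0$ in probability, uniformly over horizons and strategies. By Jensen's inequality her utility tends to $-\infty$. Such a strategy is therefore not optimal for large $R$.
\end{remark}

\subsection{Investors with Bequest}

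Suppose investment opportunities are constant. If $\rho b=1$, the constant $-\kappa\log b$ solves \eqref{BSDE}. Such an investor is indifferent to the horizon and always holds Merton's portfolio. This is the only obstruction to a local version of Theorem~\ref{thm:main}.

\begin{theorem}\label{thm:local}
Suppose Assumption~\ref{A1} holds, investment opportunities are constant, the pairs $(\gamma_i,\psi_i)\in(1,\infty)^2$ are distinct, and $\rho_ib_i\ne1$ for all $i$. Let $\mu$ be any law with compact support in $(0,\infty)$, other than a point mass, and let $0<T<\min\operatorname{supp}\mu$. There exists $\eta>0$ with the following property. Given a target, set $z^i:=\gamma_i\pi^i-\lambda$ and
\[
\varsigma:=T\wedge\inf\Big\{t\ge0:\ \max_i\Big(\Big|\int_0^tz^i_s\cdot dW_s\Big|+\int_0^t|z^i_s|^2ds\Big)\ge\eta\Big\}.
\]
Then some $\tau\in\T(\mu)$, independent of $\F_T\vee\sigma(W)$, gives $\pi^{*,i}=\pi^i$ a.e.\ on $[0,\varsigma]$ for all $i$, a.s.
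\end{theorem}

Appendix~\ref{app:local} contains the proof. In this theorem nothing is learned about $\tau$ up to time $T$. The investors leave Merton's portfolios only because prices determine when they will be informed later.

\section{Examples}\label{sec:examples}

The first example measures the effect behind Theorem~\ref{thm:local} for one investor. The second shows which comparative statics hold when the horizon is a first passage time. Both are proved in Appendix~\ref{app:C}.

\subsection{The Lifetime Problem: Before the Earliest Exit Date}\label{sec:Yaari}

Let $b=0$ and $0\le T<T_0$, and let investment opportunities be constant. By \eqref{BSDE} and \eqref{opt}, the random variable $\tilde c^*_T$ determines the optimal strategy on $[0,T]$. It is thus enough to describe its possible values. With the annuity factor $A(s):=\int_0^se^{-\rho u}du$, set
\[
\underline c:=\Big(\int A(t-T)^{-\kappa}\mu(dt)\Big)^{1/\kappa},\qquad \overline c:=\frac1{A(T_0-T)} .
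\]

\begin{proposition}\label{prop:range}
In this setting, suppose Assumption~\ref{A2} holds. If $\tau\in\T(\mu)$ is independent of $\F_T$, then $\underline c\le\tilde c^*_T\le\overline c$. Conversely, every $\F_T$-measurable random variable with values in a compact subset of $(\underline c,\overline c)$ equals $\tilde c^*_T$ for some such $\tau$.
\end{proposition}

The lower end corresponds to learning the exit date immediately after $T$, and the upper end to learning it at the last moment. For instance, take $\gamma=2$, $\psi=1.5$, $\rho=0$, and $\mu$ uniform on $[T+10,T+50]$. Then $\underline c=\sqrt{0.002}\approx4.5\%$ and $\overline c=10\%$, so $D_T$ ranges over an interval of length $\log5\approx1.6$. By comparison, shifting $25\%$ of wealth into a stock with volatility $0.3$ requires $D$ to have an annual volatility of only $0.15$.

\subsection{The Default Problem: Signs of the Horizon Effects}\label{sec:default}

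Take the model of \cite[Section 4.1]{AH}. Here $d=1$, the firm value $S$ is a geometric Brownian motion with volatility $\sigma_S>0$, the rate $r$ is constant, and $b=\delta^{-\psi}$. The horizon is the minimum of a maturity $T$ and the first time that $S$ falls to a positive barrier $\mathfrak B_t$, where $\log\mathfrak B_t$ is affine in $t$.

\begin{proposition}\label{prop:default}
Fix $t<T$ and a firm value above the barrier.
\begin{itemize}
\item[(i)] If $\rho>\delta^\psi$, then $\tilde c^*_t$ is strictly below its value in the model without default, and $\pi^*_t>\lambda/\gamma$. If $\rho<\delta^\psi$, both inequalities are reversed.
\item[(ii)] Let $\delta\ne1$ and $1<\psi<\psi'$. If the firm value is close enough to the barrier, then $\pi^*_t$ is strictly smaller for EIS $\psi'$ than for EIS $\psi$.
\end{itemize}
\end{proposition}

\begin{remark}
The numerical study in \cite[Section 4.1]{AH} reports that default lowers both consumption and investment, and that investment rises with $\psi$. By Proposition~\ref{prop:default}, the first statement cannot hold, and the second fails near the barrier. For the market used there, with $\delta=0.03$, $\gamma=2$, and $\psi=1.5$, one has $\rho=0.01875$ and $\delta^\psi\approx0.0052$. Default thus lowers consumption and raises investment.
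\end{remark}

\appendix

\section{Proofs for Section \ref{sec:model}}\label{app:A}

We write $\|\cdot\|$ for the essential supremum norm and $\mathbf Z=(Z,\hat Z)$. We begin with a standard linearization, in the manner of \cite{HIM}.

\begin{lemma}\label{lem:lin}
Let $\sigma\le\sigma'$ be bounded stopping times. On $[\sigma,\sigma']$, let $D$ be a bounded solution of \eqref{BSDE}, and let $D'$ be a bounded solution of \eqref{BSDE} with an additional bounded drift $\chi_tdt$. There exist a measure $\Q\sim\P$ and a process $0<\Gamma\le1$ such that
\begin{equation}\label{lin}
D_\sigma-D'_\sigma=\E^\Q\Big[\Gamma_{\sigma'}(D_{\sigma'}-D'_{\sigma'})+\int_\sigma^{\sigma'}\Gamma_t\chi_tdt\,\Big|\,\F_\sigma\Big].
\end{equation}
Moreover, $\Q(B|\F_\sigma)\le C\,\P(B|\F_\sigma)^{\beta}$ for all events $B$. The constants $C,\beta>0$ depend only on $\gamma$, $\psi$, and upper bounds for $|D|,|D'|,|\chi|,|\rho|,|\lambda|$, and $\sigma'-\sigma$.
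\end{lemma}

\begin{proof}
Since $h(t,z)\le\frac34|z|^2+C$, the drift of $e^{2D}$ is at least $e^{2D}(\frac12|\mathbf Z|^2-C)$. Hence the martingale part of $D$ is in BMO, with a norm controlled by the stated bounds. The same holds for $D'$. Write
\[
h(t,Z)-h(t,Z')+\tfrac12(\hat Z^2-\hat Z'^2)=\mathbf m\cdot(\mathbf Z-\mathbf Z'),\qquad \kappa(e^{D/\kappa}-e^{D'/\kappa})=k\,(D-D'),
\]
with $|\mathbf m|\le C(1+|\mathbf Z|+|\mathbf Z'|)$ and $k\ge0$. The stochastic exponential of a continuous BMO martingale is a uniformly integrable martingale, and it satisfies a reverse H\"older inequality whose constants depend only on the BMO norm \cite[Theorems 2.3 and 3.1]{Kaz}. So $\mathcal E(\int_\sigma^\cdot\mathbf m\cdot d(W,\hat W))_{\sigma'}$ defines a measure $\Q$ with the stated bound. With $\Gamma_t:=\exp(-\int_\sigma^tk\,ds)$, the process $\Gamma(D-D')+\int_\sigma^\cdot\Gamma\chi\,dt$ is a bounded $\Q$-local martingale. This gives \eqref{lin}.
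\end{proof}

In particular, a bounded solution is determined by its terminal value, and it is monotone and $1$-Lipschitz in that value. We will also use the lemma on events in $\F_\sigma$.

For $\bar\rho\in\R$, set
\[
A(s,w):=we^{-\bar\rho s}+\int_0^se^{-\bar\rho u}du,\qquad\text{so that}\quad \partial_sA=1-\bar\rho A .
\]
Suppose $\sigma'$ and $w$ are $\F_\sigma$-measurable and $\log w$ is bounded. Taking $D'_t=-\kappa\log A(\sigma'-t,w)$, for which $\chi=\kappa(\rho-\bar\rho)$, we obtain
\begin{equation}\label{wait}
\big|D_\sigma+\kappa\log A(\sigma'-\sigma,w)\big|\le\|D_{\sigma'}+\kappa\log w\|+\kappa\|\rho-\bar\rho\|(\sigma'-\sigma).
\end{equation}

\subsection{Proof of Proposition \ref{prop:ver}}

{\bf Step 1: Solve the BSDE.} Let $b>0$. With the exponential in \eqref{BSDE} truncated from above, a bounded solution exists by \cite[Theorem 2.3]{Kob}. Lemma~\ref{lem:lin} holds for the truncated equation as well. Taking $D'\equiv-\kappa\log b$, for which $\chi\le\kappa\rho$, gives
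\begin{equation}\label{upper}
D\le-\kappa\log b+\kappa\|\rho\|\,\|\tau\| .
\end{equation}
A high enough truncation is therefore inactive. By Lemma~\ref{lem:lin}, $D^{\tau,b}$ is unique, decreasing in $b$, and continuous in $b>0$ for the norm $\|\cdot\|$.

Suppose $\tau-\ell$ is a stopping time. For $0<s\le\ell$, estimate \eqref{wait} with $\bar\rho=0$ gives
\[
|D^{\tau,b}_{\tau-s}+\kappa\log(b+s)|\le\kappa\|\rho\|s .
\]
Hence, for $0<b'<b$, we have $|D^{\tau,b}-D^{\tau,b'}|\le2\kappa\|\rho\|s+\kappa\log(1+b/s)$ on $[0,\tau-s]$. Taking $s=\sqrt b$ shows that $D^{\tau,b}$ converges uniformly on each interval $[0,\tau-s']$ as $b\downarrow0$. It\^o's formula for $(D^{\tau,b}-D^{\tau,b'})^2$ shows that the processes $\mathbf Z$ converge in $L^2$ there. The limit $D^{\tau,0}$ thus solves \eqref{BSDE}, and $D^{\tau,0}_t\to\infty$ as $t\uparrow\tau$.

{\bf Step 2: Verify optimality.} For any strategy, put $G_t:=\delta^\theta e^{-\delta\theta t}X_t^{1-\gamma}e^{D_t}$. By It\^o's formula, its drift is $F(t,c,G)+GR$, where
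\[
R=\frac{\gamma(\gamma-1)}2|\pi-\pi^*|^2+\psi\kappa\Big[\Big(1-\frac1\psi\Big)\tilde c+\frac1\psi\tilde c^*-\tilde c^{\,1-\frac1\psi}(\tilde c^*)^{\frac1\psi}\Big].
\]
By Young's inequality, $R\ge0$, with equality exactly at $(\pi^*,\tilde c^*)$.

For the strategy \eqref{opt}, we have $G_{\tau-}=\xi$; when $b=0$, both sides are infinite. Since $F$ increases in $y$, the process $(Y^m-G)^+$ is a bounded local submartingale on $[0,\tau)$ with limit zero. Hence $Y^m_0\le G_0$ for all $m$.

For an arbitrary strategy, we add an untouched deposit to wealth, as in \cite{JS,GH}. The wealth $X+\eps S^0$ finances the same consumption $c$. Define $G^\eps$ and $R^\eps$ from this wealth and from $D^{\tau,b+\eps}$. Then $G^\eps$ is bounded, $G^\eps\le G$, and $G^\eps_\tau\le\xi\wedge m$ for some $m=m(\eps)$. Now $(G^\eps-Y^m)^+$ is a bounded local submartingale with limit zero, so $Y^m\ge G^\eps$. Letting $\eps\downarrow0$ gives $\lim_mY^m_0\ge G_0$. Thus \eqref{opt} is optimal and has the stated utility.

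{\bf Step 3: Show uniqueness.} Suppose the arbitrary strategy is optimal. Then $\Theta^\eps:=Y^{m(\eps)}-G^\eps\ge0$ satisfies $\Theta^\eps_0\to0$. Let $\Gamma_t:=\exp(-\int_0^t\partial_yF(s,c_s,G_s+1)ds)$, which is positive on $[0,\tau)$. By Tanaka's formula and the convexity of $F$ in $y$,
\[
\Gamma_t(\Theta^\eps_t\wedge1)+\int_0^t\Gamma_s\mathbf 1_{\{\Theta^\eps_s<1\}}G^\eps_sR^\eps_s\,ds
\]
is a nonnegative local supermartingale whose initial value tends to zero. It therefore tends to zero uniformly in probability. Along a subsequence, $\Theta^\eps\to0$ locally uniformly on $[0,\tau)$ and, by Step 1, $G^\eps R^\eps\to GR$ a.e. Fatou's lemma gives $R=0$ a.e. \qed

\section{Proofs for Section \ref{sec:inverse}}

\subsection{Lotteries and the Timing of News}

Let $\Phi$ be the standard normal distribution function. The {\it private draw} and the {\it market draw} on a window $[t,t+\ell]$ are, respectively,
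\[
U=\Phi\Big(\frac{\hat W_{t+\ell}-\hat W_t}{\sqrt\ell}\Big)\qquad\text{and}\qquad U=\Phi\Big(\frac1{\sqrt\ell}\int_t^{t+\ell}\mathbf n_s\cdot dW_s\Big).
\]
Both are uniform on $(0,1)$ and independent of $\F_t$. The private draw is independent of $\F_t\vee\sigma(W)$. To choose among finitely many outcomes with given probabilities, we divide $(0,1)$ into consecutive intervals of those lengths. Investors value the two draws differently, because only the market draw can be hedged.

\begin{lemma}\label{lem:draw}
Let $g:(0,1)\to\R$ be bounded and Borel. Let $D$ be a bounded solution of \eqref{BSDE} on $[t,t+\ell]$ with $|D_{t+\ell}-g(U)|\le\eps\le1$. If $U$ is the private draw, then
\[
\Big|D_t-\log\int_0^1e^{g(u)}du\Big|\le\eps+o(1).
\]
If $U$ is the market draw and $g$ is a step function with at most $n$ jumps, then
\[
\Big|D_t-\gamma\log\int_0^1e^{g(u)/\gamma}du\Big|\le\eps+o(1).
\]
Here $o(1)\to0$ as $\ell\downarrow0$, at a rate that depends only on $n,\gamma,\psi$ and bounds for $|g|,|\rho|,|\lambda|$.
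\end{lemma}

\begin{proof}
For the private draw, apply \eqref{lin} with $D'_s=\log\E[e^{g(U)}|\F_s]$. Here $Z'=0$, and $\chi=\kappa\rho-\kappa e^{D'/\kappa}$ is bounded.

For the market draw, let $B_s:=\int_t^s\mathbf n\cdot(dW+\frac{\gamma-1}\gamma\lambda\,du)$. Let $\varphi$ be the bounded solution of $\varphi_s+\frac12\varphi_{yy}=0$ with $\varphi(t+\ell,y)=e^{g(\Phi(y/\sqrt\ell))/\gamma}$, and set $D'_s=\gamma\log\varphi(s,B_s)$. Since
\[
h(s,\zeta\mathbf n)=\kappa\rho-\frac{\gamma-1}{\gamma}\zeta\,\lambda\cdot\mathbf n+\frac{\zeta^2}{2\gamma}\qquad\text{for }\zeta\in\R,
\]
we again have $\chi=\kappa\rho-\kappa e^{D'/\kappa}$. The terminal value is $g(U')$, where $U'=\Phi(B_{t+\ell}/\sqrt\ell)$. As $|U'-U|\le\|\lambda\|\sqrt\ell$, we have $\P(g(U')\ne g(U)|\F_t)\le2n\|\lambda\|\sqrt\ell$. Comparison with constants bounds $D$ uniformly for $\ell\le1$. The claim now follows from both parts of Lemma~\ref{lem:lin}.
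\end{proof}

From now on, $D^\tau$ denotes the $\R^n$-valued process whose $i$-th component is $D^{\tau,b_i}$ for investor $i$, and $|\cdot|_\infty$ is the maximum norm. The next lemma is the core of the paper.

\begin{lemma}\label{lem:timing}
Fix distinct pairs $(\gamma_i,\psi_i)\in(1,\infty)^2$, a bound for $|\lambda|$, numbers $\bar\rho_i\in\R$ and $\bar b_i\ge0$ with $\bar\rho_i\bar b_i\ne1$, and a bounded, nondecreasing, nonconstant function $\bar q:(0,1)\to[1,\infty)$. There exist $a\in\R^n$ and $\eta_0>0$ with the following property. Suppose that $q:(0,1)\to[1,\infty)$ is Borel and that
\begin{equation}\label{close}
\sup|q-\bar q|\le\eta_0,\qquad \|\rho_i-\bar\rho_i\|\le\eta_0,\qquad|b_i-\bar b_i|\le\eta_0\quad\text{for all }i.
\end{equation}
Let $t\ge0$, and let $\zeta$ be $\F_t$-measurable with $|\zeta-a|_\infty\le\eta_0$. Then there is an announced extraneous horizon $\tau=t+q(U)$, with $U$ uniform and independent of $\F_t\vee\sigma(W)$, such that $D^\tau_t=\zeta$.
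\end{lemma}

\begin{proof}
{\bf Step 1: Compute the values of instantaneous news.} For $p\in(0,1)$, let $\nu_p$ have density $2p$ on $(0,\frac12)$ and $2(1-p)$ on $[\frac12,1)$. Let $A_i$ be the function $A$ with $\bar\rho=\bar\rho_i$. For $s\in[0,\frac12]$, define
\[
\phi_i(p,s):=A_i\bigg(s,\Big[\int A_i(\bar q(u)-s,\bar b_i)^{-\kappa_i}\nu_p(du)\Big]^{-1/\kappa_i}\bigg)^{-\kappa_i}.
\]
This will approximate $e^{D}$ when $U$ has law $\nu_p$ and is revealed after a delay $s$. Put $P_i(u):=A_i(\bar q(u),\bar b_i)^{-\kappa_i}$ and $m_i(p):=\int P_i\,d\nu_p$. From $\partial_sA_i=1-\bar\rho_iA_i$ we get
\begin{equation}\label{deriv}
\partial_s\phi_i(p,0)=\kappa_i\Big(\int P_i^{1+1/\kappa_i}d\nu_p-m_i(p)^{1+1/\kappa_i}\Big).
\end{equation}
As $\bar\rho_i\bar b_i\ne1$, the function $P_i$ is monotone and nonconstant. Thus \eqref{deriv} is strictly positive, and $m_i$ is a nonconstant affine function.

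Let $\cC\subset(0,\infty)^n$ be the set of finite convex combinations $\sum_l\varpi_l\phi(p_l,s_l)$ with $s_l\in(0,\frac12]$ and $\sum_l\varpi_lp_l=\frac12$. The last condition says that $\sum_l\varpi_l\nu_{p_l}$ is uniform. The set $\cC$ is convex and contains
\begin{equation}\label{pair}
\tfrac12\phi(p,s)+\tfrac12\phi(1-p,\tfrac12).
\end{equation}
By \eqref{deriv}, no coordinate is constant on $\cC$.

Next, suppose the ratio of coordinates $i$ and $j$ is constant on $\cC$. Differentiating \eqref{pair} in $s$ shows that $\partial_s\phi_i(\cdot,0)$ and $\partial_s\phi_j(\cdot,0)$ are proportional. The integral in \eqref{deriv} is affine in $p$. After two differentiations in $p$, we find that $m_i^{1/\kappa_i-1}$ and $m_j^{1/\kappa_j-1}$ are proportional. Their logarithmic derivatives are then the same rational function, and its behavior at infinity gives $\kappa_i=\kappa_j$. Hence the ratio is nonconstant whenever $i\ne j$ and $\gamma_i=\gamma_j$.

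{\bf Step 2: Obtain an open set of values.} Fix $v\in\cC$. A convex set that is covered by finitely many hyperplanes lies in one of them. By Step 1, there is thus $v'\in\cC$ such that the numbers $\omega_i:=v'_i/v_i-1$ are nonzero and the pairs $(\omega_i,\gamma_i)$ are distinct.

The functions $1$ and $y\mapsto(1+\omega_iy)^{1/\gamma_i}$, $1\le i\le n$, are linearly independent on $[0,1]$. Indeed, continue a linear relation to the upper half-plane and differentiate it. As $y\to-1/\omega_j$, the terms with $\omega_i=\omega_j$ blow up at the distinct rates $|1+\omega_jy|^{1/\gamma_i-1}$, while the others stay bounded. So all coefficients vanish.

Consequently, the segment from $v$ to $v'$ contains points $v^0,\dots,v^n$ for which the vectors $((v^k_i)^{1/\gamma_i})_{i\le n}$ are affinely independent. On the simplex of probability vectors $\vartheta=(\vartheta_0,\dots,\vartheta_n)$, define
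\[
\Psi_i(\vartheta):=\gamma_i\log\sum_{k=0}^n\vartheta_k(v^k_i)^{1/\gamma_i}.
\]
The map $\Psi$ is a homeomorphism onto its image, which contains a cube $\mathcal Q=\{y:|y-a|_\infty\le2\eta_1\}$ with $\eta_1>0$.

{\bf Step 3: Realize the news in the Brownian filtration.} For each $k$, fix a representation $v^k=\sum_l\varpi_{kl}\phi(p_{kl},s_{kl})$ as in the definition of $\cC$. Take $\ell<\frac13\min s_{kl}$. Given $\vartheta$, make three draws.
\begin{itemize}
\item[1.] The market draw on $[t,t+\ell]$ selects $k$ with probability $\vartheta_k$.
\item[2.] The private draw on $[t+\ell,t+2\ell]$ selects $(p,s)=(p_{kl},s_{kl})$ with probability $\varpi_{kl}$.
\item[3.] The private draw on $[t+s-\ell,t+s]$, composed with the quantile function of $\nu_p$, gives $U$.
\end{itemize}
Set $\tau(\vartheta):=t+q(U)$. This date is known at time $t+\frac12$ and is at least $t+1$, so it is announced.

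For every $k$, the last two draws make $U$ uniform. Thus $U$ is uniform and independent of $\F_{t+\ell}\vee\sigma(W)$. For $t'\ge t+\ell$, it is a function of $\F_{t'}$-measurable variables and of the increments of $\hat W$ after $t'$. Hence $\tau(\vartheta)$ is extraneous. These statements also hold if $\vartheta$ is $\F_t$-measurable.

We now evaluate $D:=D^{\tau(\vartheta),b_i}$ backward in time. Write $\approx$ for equality up to a deterministic error that tends to zero with $\ell$ and $\eta_0$, uniformly in $\vartheta$, $t$, and the data in \eqref{close}. On the event that $(k,p,s)$ is selected, we apply \eqref{wait}, Lemma~\ref{lem:draw}, and \eqref{wait} again to get
\begin{gather*}
D_{t+s}\approx-\kappa_i\log A_i(\bar q(U)-s,\bar b_i),\qquad
D_{t+s-\ell}\approx\log\int A_i(\bar q(u)-s,\bar b_i)^{-\kappa_i}\nu_p(du),\\
D_{t+2\ell}\approx\log\phi_i(p,s).
\end{gather*}
If $b_i=0$, the first relation follows by letting $b\downarrow0$. All these quantities are uniformly bounded, since $\bar q-s\ge\frac12$. Two more applications of Lemma~\ref{lem:draw} give $D_{t+\ell}\approx\log v^k_i$ and $D_t\approx\Psi_i(\vartheta)$. We fix $\ell$ and $\eta_0\le\eta_1$ so small that
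\begin{equation}\label{approx}
|D^{\tau(\vartheta)}_t-\Psi(\vartheta)|_\infty\le\eta_1\quad\text{a.s., for every }\vartheta .
\end{equation}

{\bf Step 4: Match the value exactly.} Let $\vartheta,\vartheta'$ be $\F_t$-measurable. They select different indices $k$ with conditional probability at most $C|\vartheta-\vartheta'|$. When they select the same index, the two solutions agree at time $t+\ell$. By Lemma~\ref{lem:lin},
\[
|D^{\tau(\vartheta)}_t-D^{\tau(\vartheta')}_t|_\infty\le C|\vartheta-\vartheta'|^\beta\quad\text{a.s.}
\]
Extension from rational $\vartheta$ thus gives an $\F_t$-measurable random continuous map $\widetilde\Psi$ with $D^{\tau(\vartheta)}_t=\widetilde\Psi(\vartheta)$ for every $\F_t$-measurable $\vartheta$. By \eqref{approx}, the continuous map
\[
y\mapsto\zeta+y-\widetilde\Psi(\Psi^{-1}(y))
\]
sends $\mathcal Q$ into itself a.s. Brouwer's theorem gives a fixed point $y$. The fixed points form a nonempty compact $\F_t$-measurable random set, so $y$ can be chosen $\F_t$-measurable \cite{KRN}. Then $\vartheta:=\Psi^{-1}(y)$ satisfies $D^{\tau(\vartheta)}_t=\zeta$.
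\end{proof}

\begin{remark}\label{rem:scale}
Measuring time in units of $\Delta>0$ preserves the form of \eqref{BSDE} and of its terminal condition. It replaces $(D,\mathbf Z,\rho,\lambda,b)$ by $(D+\kappa\log\Delta,\sqrt\Delta\,\mathbf Z,\Delta\rho,\sqrt\Delta\,\lambda,b/\Delta)$.
\end{remark}

\subsection{Proof of Proposition \ref{prop:bound}}\label{app:bound}

Let $b>0$ first. The bound $\tilde c^*\le K/b$ is \eqref{upper}. Apply \eqref{lin} on $[t,T_0]$ with $D'_s=-\kappa\log(w+T_0-s)$ and let $w\downarrow0$. Apply it also on $[t,\tau]$ with $D'_s=-\kappa\log(b+T_1-s)$. In both cases $\chi=\kappa\rho$, and we obtain
\[
D_t\le-\kappa\log(T_0-t)+\kappa\|\rho\|T_1\quad(t<T_0),\qquad D_t\ge-\kappa\log(b+T_1)-\kappa\|\rho\|T_1\quad(t<\tau).
\]
These bounds persist as $b\downarrow0$.

Now $h(t,z)\ge\frac1{4\gamma}|z|^2-C$. Taking expectations in \eqref{BSDE}, after localization, yields
\[
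\frac1{4\gamma}\E\int_0^\sigma|Z_t|^2dt\le D_0-\operatorname{ess\,inf}D+CT_1+\kappa\,\E\int_0^\sigma\tilde c^*_tdt .
\]
In view of \eqref{opt}, this proves \eqref{bound}. \qed

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

Suppose $b_i>0$ for some $i$. By Proposition~\ref{prop:bound}, $\E\int_0^\tau|\pi^{*,i}|^2dt$ is bounded over all horizons with law $\mu$. For a fixed small $\eps$ and the target $\pi^i=R\mathbf n$, \eqref{match} would make this expectation at least a positive multiple of $R^2$. Hence (ii) implies (i).

For the remaining assertions, fix a target and $\eps>0$. Let $a$ and $\eta_0$ be given by Lemma~\ref{lem:timing} for $\bar\rho_i=\bar b_i=0$, $\bar q(u)=1+u$, and $|\lambda|\le1$. We will choose a small $\eta\in(0,1)$ and then a large integer $N$. Constants denoted by $c$ or $C$ depend only on $\mu$, $a$, and the preferences. The constants in $O(1/N)$ are deterministic and independent of $N$ and of the index $j$ below, but they may depend on $\eta$, $\eps$, the market, and the target.

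\medskip
{\bf Step 1: Split the forcing term.} Set $z^i:=\gamma_i\pi^i-\lambda$ and
\[
M^i_t:=\int_0^tz^i_s\cdot dW_s-\int_0^th_i(s,z^i_s)ds .
\]
For $k>0$, let $\widetilde M$ solve $d\widetilde M_t=k(M_t-\widetilde M_t)dt$ with $\widetilde M_0=0$, and put $L:=M-\widetilde M$. Since $M$ is continuous, $L\to0$ uniformly on $[0,T_1]$ a.s.\ as $k\to\infty$. Fix $k$ so that
\[
\varsigma:=\inf\{t\ge0:|L_t|_\infty\ge\eta\}\qquad\text{satisfies}\qquad\P(\varsigma\le T_1)\le\eps .
\]
After $\varsigma$, replace each $z^i$ by zero, redefine $M$ accordingly, keep $L$ constant, and set $\widetilde M:=M-L$. Then $|L|_\infty\le\eta$ at all times, and $\widetilde M$ has a deterministic Lipschitz constant.

\medskip
{\bf Step 2: Choose the exit cell.} Let $\Delta:=(T_1-T_0)/N$, with $2\Delta<\min(\eps,T_0)$. Put
\[
t_j:=T_0+(j-2)\Delta,\qquad J_j:=(t_j+\Delta,t_j+2\Delta],\qquad p_j:=\frac{\mu(J_j)}{\mu(J_j\cup\dots\cup J_N)} .
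\]
The cells $J_1,\dots,J_N$ partition $(T_0,T_1]$, and $p_N=1$. With $m_j:=N-j+1$, Assumption~\ref{A2} gives
\begin{equation}\label{pj}
c/m_j\le p_j\le C/m_j .
\end{equation}

Until the end of Step 4, we measure time in units of $\Delta$, as in Remark~\ref{rem:scale}. Then $t_j-t_{j-1}=1$ and $|d\widetilde M/dt|=O(1/N)$. Let $q_j:(0,1)\to[1,2]$ be the quantile function of $\mu(\cdot|J_j)$ shifted by $-t_j$. The density of $\mu$ is uniformly continuous and bounded away from zero, so $q_j\to\bar q$ uniformly, and uniformly in $j$, as $N\to\infty$. Thus Lemma~\ref{lem:timing} applies to every $q_j$ once $N$ is large, provided that the original bequest motives satisfy $b_i\le\eta_0\Delta$.

Let $u_j:=t_j-1/N$. The private draw on $[u_j,t_j]$ selects ``exit'' with probability $p_j$ and ``stay'' otherwise. Let $\sigma$ be the first $t_j$ at which ``exit'' is selected. Then $\sigma$ depends only on $\hat W$, and $\P(\sigma=t_j)=\mu(J_j)$.

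\medskip
{\bf Step 3: Estimate reference values.} Fix an investor and drop her index. Define
\[
w_N:=e^{-a/\kappa},\qquad w_j^{-\kappa}:=p_je^a+(1-p_j)(w_{j+1}+1)^{-\kappa}\quad(1\le j<N).
\]
By backward induction, $w_j\ge e^{-a/\kappa}$. The number
\[
\iota_j:=p_je^aw_j^\kappa\in(0,1]
\]
is the weight of the exit branch in this recursion. With $\alpha:=1/(1+\kappa)<1$, we claim that
\begin{equation}\label{wj}
c_0m_j^\alpha\le w_j\le C_0m_j^\alpha
\end{equation}
for constants $c_0,C_0>0$ that do not depend on $N$ or $\eta$.

We use backward induction, the case $j=N$ being clear. For the lower bound, put $y=c_0m_j^\alpha$ with $c_0\le\frac12$. The induction hypothesis gives $w_{j+1}+1\ge y+\frac12$. Moreover,
\[
y^{-\kappa}-(y+\tfrac12)^{-\kappa}\ge c\min(y^{-\kappa},y^{-1-\kappa})\ge c\,c_0^{-\kappa}/m_j .
\]
By \eqref{pj}, this is at least $p_je^a$ if $c_0$ is small. Hence $w_j^{-\kappa}\le y^{-\kappa}$. For the upper bound, put $y=C_0m_j^\alpha\ge w_{j+1}$. Then
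\[
w_j^{-\kappa}\ge y^{-\kappa}-\kappa y^{-1-\kappa}+p_j(e^a-y^{-\kappa})\ge y^{-\kappa}
\]
if $C_0$ is large, because $y^{-1-\kappa}=C_0^{-1-\kappa}/m_j$. This proves \eqref{wj}.

Since $\kappa\alpha=1-\alpha$, it follows from \eqref{pj} and \eqref{wj} that $\iota_j\ge cm_j^{-\alpha}$. Therefore
\begin{equation}\label{leverage}
1/w_j\le C\iota_j\qquad\text{and}\qquad\min_jN\iota_j\ge cN^{1-\alpha}\to\infty .
\end{equation}

{\bf Step 4: Run the equations forward.} For each investor, we construct on $[t_0,\sigma]$ a solution of
\begin{equation}\label{forward}
dD_t=\kappa e^{D_t/\kappa}dt+dM_t+d\log\Lambda_t,\qquad D_{t_0}=L_{t_0}-\kappa\log(w_1+1).
\end{equation}
The term $d\log\Lambda$ vanishes outside the windows $[u_j,t_j]$. On such a window, $\Lambda_t$ is the conditional expectation given $\F_t$ of a variable that equals $\Lambda^{\rm exit}$ or $\Lambda^{\rm stay}$ according to the draw. These two values will be positive and $\F_{u_j}$-measurable, with
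\begin{equation}\label{mean}
p_j\Lambda^{\rm exit}+(1-p_j)\Lambda^{\rm stay}=1 .
\end{equation}
Then $\Lambda_{u_j}=1$ and $d\log\Lambda=\hat Zd\hat W-\frac12\hat Z^2dt$ for some $\hat Z$. So \eqref{forward} is \eqref{BSDE} with $Z=z$. It can be solved path by path as an ordinary differential equation. The draws are common to all investors, but each has her own $\Lambda^{\rm exit}$ and $\Lambda^{\rm stay}$.

We show by induction on $j$ that
\begin{equation}\label{IH}
D_{t_{j-1}}=L_{t_{j-1}}-\kappa\log(w_j+1)+O(1/N)\qquad\text{on }\{\sigma\ge t_j\}.
\end{equation}
This holds for $j=1$. Assume it for $j$, and set $g(t):=-\kappa\log(w_j+t_j-t)$ and $y_t:=D_t-L_t-g(t)$ on $[t_{j-1},u_j]$. We have $g'=\kappa e^{g/\kappa}\le\kappa/w_j$. As long as $|y_t|\le1$,
\[
\Big|\frac{dy_t}{dt}\Big|=\Big|g'(t)\big(e^{(y_t+L_t)/\kappa}-1\big)+\frac{d\widetilde M_t}{dt}\Big|\le\frac C{w_j}(|y_t|+\eta)+O(1/N).
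\]
Since $1/w_j\le e^{a/\kappa}$, Gronwall's inequality gives $|y_t|\le C\eta/w_j+O(1/N)$. This is less than $1$ for small $\eta$ and large $N$, so the solution exists up to $u_j$. By \eqref{leverage}, for large $N$ the error
\[
E_j:=D_{u_j}-L_{u_j}+\kappa\log w_j
\]
satisfies
\begin{equation}\label{Ej}
|E_j|\le C\eta/w_j+O(1/N)\le C\eta\,\iota_j .
\end{equation}

We pass this whole error to the exit branch. Define
\[
\Lambda^{\rm stay}:=e^{-E_j}\frac{1-\iota_j}{1-p_j}\quad(j<N),\qquad \Lambda^{\rm exit}:=\frac{1-(1-\iota_j)e^{-E_j}}{p_j}.
\]
Then \eqref{mean} holds, and $\Lambda^{\rm exit}>0$ for small $\eta$, by \eqref{Ej}. For $j=N$ there is no ``stay'' outcome and $\Lambda^{\rm exit}=1$. The recursion for $w_j$ gives
\begin{align}
D_{u_j}+\log\Lambda^{\rm stay}&=L_{u_j}-\kappa\log(w_{j+1}+1),\label{stay}\\
D_{u_j}+\log\Lambda^{\rm exit}&=L_{u_j}+a+\log\Big(1+\frac{e^{E_j}-1}{\iota_j}\Big).\label{exit}
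\end{align}
During the window, $D_{u_j}+\log\Lambda_t$ lies between these two values, and hence below $a+C\eta$. The window has length $1/N$, and $|M_t-M_{u_j}|\le2\eta+O(1/N)$. For small $\eta$ and large $N$, the solution of \eqref{forward} therefore stays below $a+1$, and
\[
D_{t_j}=D_{u_j}+\log\Lambda_{t_j}+L_{t_j}-L_{u_j}+O(1/N).
\]
The constant in this last error does not depend on the one in \eqref{IH}, so errors do not accumulate. On the outcome ``stay'', \eqref{stay} gives \eqref{IH} for $j+1$. On the outcome ``exit'', \eqref{exit} and \eqref{Ej} give $|D_{t_j}-a|\le C\eta+O(1/N)$.

Choose $\eta$ small and then $N$ large, for all $n$ investors at once. We obtain bounded solutions $D=(D^1,\dots,D^n)$ of \eqref{BSDE} on $[t_0,\sigma]$, with $Z^i=z^i$ and $|D_\sigma-a|_\infty\le\eta_0$.

\medskip
{\bf Step 5: Define the horizon.} For each $j$, apply Lemma~\ref{lem:timing} at time $t_j$ with $q=q_j$, taking $\zeta=D_{t_j}$ on $\{\sigma=t_j\}$ and $\zeta=a$ elsewhere. Call the resulting horizon $\tau_j$, and set $\tau:=\tau_j$ on $\{\sigma=t_j\}$. This is an announced horizon.

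On $\{\sigma=t_j\}$, the law of $\tau$ given $\F_{t_j}\vee\sigma(W)$ is $\mu(\cdot|J_j)$. On $\{\sigma>t\}$, its law given $\F_t\vee\sigma(W)$ is therefore $\sum_j\P(\sigma=t_j|\F_t)\mu(\cdot|J_j)$. This law is $\F_t$-measurable, and it equals $\mu$ for $t\le t_0$. On $\{\sigma\le t\}$, the conditional law is $\F_t$-measurable because each $\tau_j$ is extraneous. Hence $\tau\in\T(\mu)$, and $\tau$ is independent of $\F_{t_0}$.

By construction, $D^\tau_\sigma=D_\sigma$. Both processes are bounded solutions on $[t_0,\sigma]$, so they coincide there by Lemma~\ref{lem:lin}. By \eqref{opt},
\[
\pi^{*,i}=\frac{\lambda+\Pi z^i}{\gamma_i}=\pi^i\qquad\text{a.e.\ on }[t_0,\sigma\wedge\varsigma].
\]
In the original time unit, $t_0<T_0$ and $\sigma\ge\tau-2\Delta>\tau-\eps$. Since $\P(\varsigma\le T_1)\le\eps$, this proves \eqref{match} whenever $\max_ib_i\le\eta_0\Delta$. \qed

\subsection{Proof of Theorem \ref{thm:local}}\label{app:local}

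Measure time in units of $\min\operatorname{supp}\mu-T$. Apply Lemma~\ref{lem:timing} with $\bar\rho_i=\rho_i$, $\bar b_i=b_i$, and $q=\bar q$ the quantile function of $\mu$ shifted by $-T$. This gives $a$ and $\eta_0$.

The function $g_i(t):=-\kappa_i\log A_i(T-t,e^{-a_i/\kappa_i})$ satisfies $g_i'=\kappa_i(e^{g_i/\kappa_i}-\rho_i)$ on $[0,T]$ and $g_i(T)=a_i$. Set $z^i=0$ after $\varsigma$, and let
\[
M^i_t:=\int_0^tz^i_s\cdot dW_s-\int_0^t\big(h_i(s,z^i_s)-\kappa_i\rho_i\big)ds .
\]
By the definition of $\varsigma$ and the Cauchy-Schwarz inequality, $|M^i|\le C\sqrt\eta$ on $[0,T]$ when $\eta\le1$, where $C$ does not depend on the target. For small $\eta$, Gronwall's inequality shows that the solution of
\[
dD^i_t=\kappa_i(e^{D^i_t/\kappa_i}-\rho_i)dt+dM^i_t,\qquad D^i_0=g_i(0),
\]
exists on $[0,T]$ and stays within $\eta_0$ of $g_i$. It solves \eqref{BSDE} with $Z=z^i$ and $\hat Z=0$.

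Lemma~\ref{lem:timing} provides $\tau\in\T(\mu)$, independent of $\F_T\vee\sigma(W)$, with $D^\tau_T=D_T$. By uniqueness, $D^\tau=D$ on $[0,T]$, and \eqref{opt} gives the claim. \qed

\section{Proofs for Section \ref{sec:examples}}\label{app:C}

\subsection{Proof of Proposition \ref{prop:range}}

We use $A(s,w)$ with $\bar\rho=\rho$. To prove the two bounds, we consider $D=D^{\tau,b}$ with $b>0$ and then let $b\downarrow0$.

For small $w>0$, the solution $-\kappa\log A(T_0-t,w)$ dominates $D$ at $T_0$, and hence at $T$. Letting $w\downarrow0$ gives $\tilde c^*_T\le\overline c$.

For the lower bound, set $P_t:=A((\tau-t)^+,b)^{-\kappa}$ and $\bar P_t:=\E[P_t|\F_t]$. On $[0,\tau]$,
\[
d\bar P_t=\kappa\big(\E[P_t^{1+1/\kappa}|\F_t]-\rho\bar P_t\big)dt+d\mathcal N_t
\]
for a martingale $\mathcal N$. As $\tau$ is extraneous, $\E[f(\tau)(W_s-W_t)|\F_t]=0$ for all bounded Borel $f$ and $s\ge t$. It follows that $\mathcal N$ is orthogonal to $W$. Thus $D':=\log\bar P$ has $Z'=0$ and, by Jensen's inequality,
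\[
\chi_t=\kappa\big(\E[P_t^{1+1/\kappa}|\F_t]-\bar P_t^{1+1/\kappa}\big)/\bar P_t\ge0 .
\]
Since $D'_\tau=D_\tau$, \eqref{lin} gives $D_T\ge\log\E[A(\tau-T,b)^{-\kappa}|\F_T]$. Because $\tau$ is independent of $\F_T$, this yields $\tilde c^*_T\ge\underline c$.

For the converse, let $b=0$, take a small $\ell>0$, and consider two horizons in $\T(\mu)$ that are independent of $\F_{T+\ell}$. The first, $\tau^-$, is determined by the private draw on $[T+\ell,T+2\ell]$. By \eqref{wait} and Lemma~\ref{lem:draw}, $D^{\tau^-}_T\to\kappa\log\underline c$ uniformly as $\ell\downarrow0$.

The second, $\tau^+$, is the horizon of Appendix~\ref{app:main} for $n=1$ and the target $\lambda/\gamma$, with $t_0>T+\ell$. By \eqref{wj} and \eqref{forward}, in the original time unit,
\[
\exp(-D^{\tau^+}_{t_0}/\kappa)\le C\Delta N^\alpha\to0\qquad\text{as }N\to\infty .
\]
Comparison gives $D^{\tau^+}_T\ge-\kappa\log A(t_0-T,C\Delta N^\alpha)$, which tends to $\kappa\log\overline c$.

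Given a compact subset of $(\underline c,\overline c)$, fix $\ell$ and $N$ so that it lies between the two consumption ratios at time $T$. Let the private draw on $[T,T+\ell]$ select $\tau^+$ with probability $\vartheta$ and $\tau^-$ otherwise. For every $\F_T$-measurable $\vartheta$, the resulting horizon belongs to $\T(\mu)$ and is independent of $\F_T$. As in Step 4 of Lemma~\ref{lem:timing}, its value at time $T$ is a continuous random function of $\vartheta\in[0,1]$. The intermediate value theorem and a measurable selection complete the proof. \qed

\subsection{Proof of Proposition \ref{prop:default}}

The process $y_t:=\sigma_S^{-1}\log(S_t/\mathfrak B_t)$ is a Brownian motion with a constant drift $m$. Consider
\begin{equation}\label{PDE}
u_t+\frac12u_{yy}+\Big(m-\frac{\gamma-1}\gamma\lambda\Big)u_y+\frac{u_y^2}{2\gamma}+\mathcal R_\psi(u)=0,\qquad \mathcal R_\psi(u):=\kappa\big(\rho-\delta^\psi e^{u/\kappa}\big),
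\end{equation}
on $[0,T)\times(0,\infty)$, with $u(t,0)=u(T,y)=0$. Let $\bar u(t)$ solve $\bar u'=-\mathcal R_\psi(\bar u)$ with $\bar u(T)=0$. It corresponds to the model without default.

The function $e^{u/\gamma}$ satisfies a semilinear heat equation with constant coefficients. The method of upper and lower solutions, applied with $0$ and $\bar u$, gives a solution $u$ between these two functions. It is smooth up to $y=0$ for $t<T$, and bounded solutions obey the comparison principle. By It\^o's formula and Proposition~\ref{prop:ver},
\[
\tilde c^*_t=\delta^\psi e^{u(t,y_t)/\kappa},\qquad\pi^*_t=\frac{\lambda+u_y(t,y_t)}{\gamma}.
\]

If $\rho>\delta^\psi$, then $\mathcal R_\psi(0)>0$, and the strong maximum principle gives $0<u<\bar u$. For $y'>0$, the translate $u(t,y+y')$ solves \eqref{PDE} with larger boundary data. Hence $u_y\ge0$, and the strong maximum principle for $u_y$ makes this inequality strict. The case $\rho<\delta^\psi$ is symmetric. This proves (i).

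With $v:=\delta e^{u/(\gamma-1)}$, we can write
\[
\mathcal R_\psi(u)=(\gamma-1)\Big(\delta-r-\frac{\lambda^2}{2\gamma}-\delta\,\frac{v^{\psi-1}-1}{\psi-1}\Big).
\]
For fixed $u$, this is nonincreasing in $\psi$, and strictly decreasing unless $v=1$. Near $y=0$, $v$ is close to $\delta\ne1$. Hence the solution for $\psi$ is strictly larger than the one for $\psi'$ on $[0,T)\times(0,\infty)$. Both vanish at $y=0$, so Hopf's lemma shows that the first has the strictly larger $y$-derivative there. By continuity, the same holds for small $y>0$. This proves (ii). \qed

\end{document}
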